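# Eliminating Popularity Bias with Evolving Neighborhoods: A Sharp Worst-Case Threshold for Probabilistic Item Selection

Claude

*Autonomous unpublished manuscript*

Probabilistic item selection recommends products in proportion to their sales among a user's $k$ nearest neighbors. Miller and Hosanagar proved that it leaves limiting expected market shares undistorted when there are two products and one fixed segment of identical consumers. We analyze the full algorithm, with any number of products and segments, and with cosine neighborhoods recomputed after every purchase. Suppose that consumers are equally active, that each taste is shared by at least $m>k$ of them, and that the Euclidean norms of the taste vectors differ by a factor of at most $\kappa$. We prove that every consumer's purchase shares converge almost surely to her taste if recommendations are accepted with probability at most

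$$\pi^*=\frac{1}{1+\kappa\sqrt{2m/(m-1)}}.$$

The threshold is exact for every $k$, $m$ and $\kappa$: above it, some such market converges to distorted shares with positive probability. We also bound the distortion when tastes are only approximately shared. Finally, we give a corrected similarity measure that removes the bias for all acceptance probabilities in $(0,1)$, provided that each taste is shared by more than $k$ consumers and involves at least two products.

## 1 Introduction

A collaborative filter learns from purchases that it helped to cause. If it always recommends the best seller among similar users, an early lead can become permanent, and sales can cease to reflect preferences [Fleder and Hosanagar, 2009]. Miller and Hosanagar [n.d.] proposed *probabilistic item selection* (PI) as a remedy: the recommended item is drawn in proportion to its sales in the neighborhood. Their Proposition 1 states that expected market shares under PI converge to the shares that would prevail without a recommender.

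That proposition concerns two products and a segment of identical consumers chosen in advance. The segment is held fixed because its authors regard repeated nearest neighbor computation as analytically intractable. This leaves out a second feedback loop. A consumer who accepts recommendations comes to resemble the neighbors who supplied them, so a mistaken neighborhood can produce the evidence that keeps it in place.

In this work, we analyze PI with both loops present. The process is nonlinear, its drift jumps whenever a neighborhood changes, and the neighbor relation is not symmetric. Our approach avoids tracking the neighbor graph. We construct a potential function for a group of similar consumers and bound its drift without knowing which outsiders are selected as their neighbors.

Our main finding is the exact acceptance probability up to which PI is guaranteed to be unbiased in markets of equally active consumers with segments larger than $k$ (Proposition 1). Up to and including this threshold, the filter finds the correct segments and each consumer's shares converge almost surely to her taste. No minimum separation between tastes is needed. Above the threshold, the guarantee fails.

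We complement this with four results:

- a distortion bound for groups whose tastes need not coincide (Proposition 2);
- markets in which, with positive probability, almost all recommendations go to a few best sellers (Proposition 3);
- guarantees for unequal activity, including the threshold of each two-segment market with a common acceptance probability and segments of size at least $k+2$ (Proposition 4);
- a correction that removes the threshold in segmented markets without single-product tastes (Proposition 5).

## 2 Background on Popularity Bias in Dynamic Recommenders

**2.1 Related Literature.** The choice model used here is due to Fleder and Hosanagar [2009]. With one fixed segment, PI is a linear urn process, for which almost sure convergence is classical [Hill et al., 1980].

The closest result for heterogeneous consumers is that of Bressan et al. [2016]. They allow many products, individual tastes, individual acceptance probabilities and unequal activity, and they compute the limit of expected shares on any *fixed* influence network. This limit is the equilibrium of the Friedkin and Johnsen [1990] model. Almost sure limit theorems are known for interacting urns on prescribed networks [Aletti and Ghiglietti, 2017, Kaur and Sahasrabudhe, 2023, Dahiya et al., 2026]. These results do not cover a network computed from the purchases themselves. Indeed, our examples show that the uniqueness of the limit found by Bressan et al. can then fail.

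Evolving neighborhoods have been studied in related models. Bhawalkar et al. [2013] consider a game in which each agent follows the $k$ opinions nearest to her intrinsic opinion, which a recommender cannot observe. Rossi and Frasca [2018] study nearest neighbor averaging without intrinsic opinions and prove consensus for fewer than $2k$ agents. Bellina et al. [2023] study polarization under evolving user similarities, also without latent tastes. Statistical guarantees for cosine filters [Biau et al., 2010, Bresler et al., 2014] concern models in which a recommendation does not alter the response to an item. To our knowledge, no earlier work determines when PI with recomputed neighborhoods preserves latent tastes.

Several of our tools are standard. Identity (8) and the extremal role of the regular simplex are familiar from the theorem of Jung [1901]. Lemma 3 is an elementary case of the Lyapunov method for stochastic approximation [Benaïm et al., 2005]. Lemma 4 follows the principle that an urn reaches an attainable stable point with positive probability [Hill et al., 1980]. The main new ingredient is the inequality of Lemma 2.

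**2.2 Measuring Bias.** Convergence of expected aggregate shares is a weak form of unbiasedness, since distortions may cancel across consumers or across sample paths. We call PI *unbiased* in a market if the purchase shares of every consumer converge almost surely to her own taste. For equally active consumers, this implies that aggregate shares converge to their undistorted values, both almost surely and in expectation.

## 3 Model

**3.1 Collaborative Filter Framework.** There are $I$ consumers and $J\ge2$ products. Let $\Delta$ be the set of probability vectors on the products. All norms are Euclidean, and $\hat x=x/\|x\|$ is the *direction* of $x$. The map $x\mapsto\hat x$ is a homeomorphism from $\Delta$ onto its image.

Consumer $i$ has a taste $\theta_i\in\Delta$ and an acceptance probability $\pi_i\in(0,1)$. Her row of the purchase matrix after period $t$ is $P_i^t$. Its total is $n_i^t$, and her shares are $x_i^t=P_i^t/n_i^t$. In period $t$ a consumer $i=c^t$ arrives, and three steps follow.

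1. *Neighbor selection.* The neighborhood $\mathcal N^t$ consists of the $k$ consumers $l\ne i$ whose rows have the largest cosine similarity to hers. Equivalently, they have the smallest values of $\|\hat x_l^{t-1}-\hat x_i^{t-1}\|$. Ties are broken by any non-anticipating rule.
2. *Item selection.* A recommendation $R^t$ is drawn from
$$z^t=\sum_{l\in\mathcal N^t}P_l^{t-1}\Big/\sum_{l\in\mathcal N^t}n_l^{t-1}.$$
3. *Choice.* With probability $\pi_i$ the consumer buys $R^t$. Otherwise she buys an independent draw from $\theta_i$. The purchase $S^t$ is added to her row.

The aggregate shares are $X^t=\sum_iP_i^t/\sum_in_i^t$.

**3.2 Analytical Assumptions.** We assume the following.

(i) The initial matrix $P^0$ has positive entries and is otherwise arbitrary. One unit of each product is an example.

(ii) The arrival sequence is fixed, and every consumer arrives infinitely often. Exogenous random arrivals are covered by conditioning on them.

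(iii) Except where stated otherwise, consumers are *equally active*: $n_i^t/t\to1/I$. This includes purchases in rounds and uniformly random arrivals.

Under (iii), aggregate shares without a recommender converge to $\bar\theta=I^{-1}\sum_i\theta_i$.

A *segment* is a maximal set of consumers with the same taste. The filter is not told the segments. The *concentration ratio* of a market is $\max_i\|\theta_i\|/\min_i\|\theta_i\|$. Since $\|\theta_i\|^2$ is the Herfindahl index of $\theta_i$, this ratio compares the narrowest taste with the broadest. We write

$$L=\max_l\|\theta_l\|,\qquad r_i=\frac{(1-\pi_i)\|\theta_i\|}{\pi_iL},\qquad \gamma_m=\sqrt{\frac{2m}{m-1}},\qquad \pi_{\max}=\max_i\pi_i .$$

**3.3 Base Case: A Closed Group.** Define the average recommendation to consumer $i$ by

$$y_i^t=\frac1{n_i^t}\Big(P_i^0+\sum_{s\le t:\,c^s=i}z^s\Big)\in\Delta .$$

**Lemma 1.** *Assume only (i) and (ii), and let the neighborhoods be any nonempty sets chosen without anticipation. The following hold almost surely.*

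*(a) For every $i$,*
$$x_i^t=(1-\pi_i)\theta_i+\pi_iy_i^t+O\Big(\sqrt{\log\log n_i^t\,/\,n_i^t}\Big).\tag{1}$$

*(b) If the members of a group $G$ eventually have all their neighbors in $G$, then for $i\in G$ both $x_i^t$ and $y_i^t$ approach the convex hull of $\{\theta_l:l\in G\}$.*

*Proof.* Let $\mathbf e_j$ be the $j$th coordinate vector and put

$$M_i^t=\sum_{s\le t:\,c^s=i}\big(\mathbf e_{S^s}-(1-\pi_i)\theta_i-\pi_iz^s\big).$$

Each coordinate is a martingale with increments in $[-1,1]$. By the maximal Azuma–Hoeffding inequality, the probability that a coordinate moves by at least $\lambda$ within $n$ arrivals of $i$ is at most $2e^{-\lambda^2/(2n)}$. The Borel–Cantelli lemma on dyadic ranges of $n$ gives $M_i^t=O(\sqrt{n_i^t\log\log n_i^t})$. The error in (1) equals $[M_i^t+(1-\pi_i)(P_i^0-n_i^0\theta_i)]/n_i^t$, which proves (a).

For (b), let $f$ be the distance to the hull and let $\Lambda=\max_{i\in G}\limsup_t f(x_i^t)$. Since $f$ is convex, $\limsup_t f(y_i^t)\le\Lambda$ for $i\in G$. Then (1) gives $\Lambda\le\pi_{\max}\Lambda$, so $\Lambda=0$. ∎

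In particular, a market with one segment is unbiased for all acceptance probabilities. The proposition of Miller and Hosanagar follows from the case $I=1$, $J=2$, $\mathcal N^t=\{1\}$. With several segments, the difficulty is to show that they ever become closed groups.

## 4 Elimination of Popularity Bias with Evolving Neighborhoods

**4.1 Theory.** Our main result is the following.

**Proposition 1.** *Fix integers $m>k\ge1$ and a number $\kappa\ge1$, and let $\pi^*=1/(1+\kappa\gamma_m)$. Consider markets satisfying (i)–(iii), with any numbers of consumers and products, in which every segment has at least $m$ members and the concentration ratio is at most $\kappa$.*

*(a) If $\pi_i\le\pi^*$ for all $i$, then PI is unbiased. Almost surely, every consumer eventually has all her neighbors in her own segment, and*
$$\|x_i^t-\theta_i\|=O\Big(\sqrt{\log\log t\,/\,t}\Big)\quad\text{for all }i.$$
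*In particular, $X^t\to\bar\theta$ almost surely and $E[X^t]\to\bar\theta$.*

*(b) For every $\pi\in(\pi^*,1)$ there is such a market, with all $\pi_i=\pi$, in which $X^t$ converges with positive probability to a limit other than $\bar\theta$. This holds for every initial matrix satisfying (i). If $\kappa>1$, the limit raises the share of the best-selling product. There is also such a market, with all $\pi_i\le\pi$, in which $E[X^t]$ does not converge to $\bar\theta$.*

For $\kappa=1$, the threshold increases from $1/3$ at $m=2$ toward $\sqrt2-1$ as $m$ grows. For $m=11$ and $\kappa=3$, it is about $0.18$.

We derive part (a) from a statement about an arbitrary group in an arbitrary market. For vectors $a=(a_i)_{i\in G}$ indexed by a group of size $m$, define their *spread* by

$$\operatorname{sp}(a)^2=\frac1{m(m-1)}\sum_{i,l\in G}\|a_i-a_l\|^2 .$$

**Proposition 2.** *In any market satisfying (i)–(iii), let $G$ be a group of $m>k$ consumers. Put $r=\min_{i\in G}r_i$ and $D=\operatorname{sp}\big((\hat\theta_i)_{i\in G}\big)$. If $r>\gamma_m$, then almost surely*

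$$\limsup_{t\to\infty}\Big(\frac1m\sum_{i\in G}\|\hat x_i^t-\hat\theta_i\|^2\Big)^{1/2}\le\frac{2D}{r-\gamma_m}.$$

*If $D=0$ and $r\ge\gamma_m$, then $x_i^t\to\theta_i$ almost surely for every $i\in G$.*

The rest of the market enters this bound only through $L$.

**4.2 Supporting Lemmas.** The proofs rest on three lemmas. In the first, $e$ will be the direction of a consumer's taste, $v$ that of her past recommendations, $u$ that of her purchases, and $w$ that of a neighbor's purchases.

**Lemma 2.** *Let $r\ge\sqrt2$, $A=r/(1+r)$ and $B=1/(1+r)$. Let $e,v,w$ be unit vectors with $\langle e,v\rangle\ge0$, and let $0<q\le B$ and $0\le b\le B$. Let $u$ be the direction of $Ae+qv$, and put $U=rq\|v-e\|^2$. Then $r^2\|u-e\|^2\le U$, and*

$$2r\langle v-e,\;bw-qv\rangle\le\|w-u\|^2-\max\{r^2\|u-e\|^2,\;U/4\}.\tag{2}$$

*Proof.* Put $d=\|v-e\|$ and $\rho=\|Ae+qv\|$, so that $A\le\rho\le A+q$. Define

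$$\tau=\frac q{A+q},\qquad \chi=1-\frac{2A}{A+q+\rho},\qquad \sigma=\frac{\tau(1-\tau)}{AB}.$$

Since $A+B=1$, we have $\tau\le B<1/2$ and hence $\sigma\le1$. The bounds on $\rho$ give $\tau/2\le\chi\le\tau$. Using $A>1/2$ and $1-\tau\ge A$, we obtain

$$\frac\sigma4\le\frac{A\sigma}2=\frac{r\tau}{2(A+q)}\le\frac{r\chi}\rho\le\frac\tau B\le\sigma.\tag{3}$$

From $\rho^2=(A+q)^2-Aqd^2$ we get $A+q-\rho=Aqd^2/(A+q+\rho)$. Therefore

$$\|u-e\|^2=\frac{qd^2-2(A+q-\rho)}\rho=\frac{qd^2\chi}\rho .$$

Thus $r^2\|u-e\|^2=Ur\chi/\rho$, and (3) gives

$$\sigma U/4\le r^2\|u-e\|^2\le U.\tag{4}$$

This proves the first assertion.

Next, $\langle v-e,v\rangle=d^2/2$ and $\langle v-e,u\rangle=-(A-q)d^2/(2\rho)$. Also, $2rb\langle v-e,w-u\rangle\le\|w-u\|^2+r^2b^2d^2$. Together these yield

$$2r\langle v-e,bw-qv\rangle+r^2\|u-e\|^2\le\|w-u\|^2+rd^2\big(\Gamma(b)-q\big),\tag{5}$$

where

$$\Gamma(b)=rb^2-\frac{b(A-q)}\rho+\frac{rq\chi}\rho .$$

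We claim that $\Gamma(b)\le\sigma q$. Since $\Gamma$ is convex, it suffices to check $b=0$ and $b=B$. The case $b=0$ follows from (3). For $b=B$, note that $\sigma q=\tau^2/B$. Hold $q$ fixed and consider, for $\rho\in[A,A+q]$,

$$H(\rho)=\rho\Big(\Gamma(B)-\frac{\tau^2}B\Big)=\rho\Big(AB-\frac{\tau^2}B\Big)-B(A-q)+rq\Big(1-\frac{2A}{A+q+\rho}\Big).$$

On this interval,

$$H'(\rho)\ge AB-\frac{\tau^2}B+\frac r2\,\tau(1-\tau).$$

The right side is concave in $\tau$. It equals $AB$ at $\tau=0$, and it equals $A^2/2-B^2$ at $\tau=B$, which is nonnegative because $r\ge\sqrt2$. Hence $H$ is nondecreasing, and

$$H(\rho)\le H(A+q)=(A+q)\Big[AB-\frac{\tau^2}B-B(1-2\tau)+r\tau^2\Big]=-(A+q)(B-\tau)^2\le0 .$$

This proves the claim. By (5), the left side of (2) is now at most

$$\|w-u\|^2-\big[r^2\|u-e\|^2+(1-\sigma)U\big].$$

The bracket is at least $r^2\|u-e\|^2$, and by (4) it is at least $U/4$. ∎

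The second lemma combines the drifts of consumers who arrive at different times. It is a statement about a single sample path. Write $y^t=(y_i^t)_{i\in G}$.

**Lemma 3.** *Assume (i)–(iii). For $i\in G$, let $U_i:\Delta\to\mathbb R$ and $F_i:\Delta^G\to\mathbb R$ be continuous. Let $\bar U(y)$ and $\bar F(y)$ be the averages over $G$ of $U_i(y_i)$ and $F_i(y)$. Suppose that at the arrivals of each $i\in G$,*

$$U_i(y_i^t)-U_i(y_i^{t-1})\le\frac{F_i(y^{t-1})+o(1)}{n_i^t}.\tag{6}$$

*If $\bar F<0$ wherever $\bar U>u_0$, then $\limsup_t\bar U(y^t)\le u_0$.*

*Proof.* Fix $\varepsilon>0$. By compactness there is $\eta>0$ such that $\bar F\le-3\eta$ wherever $\bar U\ge u_0+\varepsilon$.

Divide time into blocks with endpoints $\lfloor e^{h\nu}\rfloor$, $\nu=1,2,\dots$, where $h>0$. By (iii), the sum of $1/n_i^t$ over the arrivals of $i$ in a block tends to $h$. At such an arrival, $y_i^t-y_i^{t-1}=(z^t-y_i^{t-1})/n_i^t$. Hence $y_i$ moves by at most $2h$ within a late block. Choose $h$ so small that, within a late block, each $F_i$ changes by at most $\eta$ and $\bar U$ changes by at most $\varepsilon$.

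Summing (6) over a block that starts at the point $y$ shows that $\bar U$ increases by at most $h(\bar F(y)+\eta)+o(1)$. A late block that starts with $\bar U\ge u_0+\varepsilon$ therefore lowers $\bar U$ by at least $h\eta$. Any other late block ends with $\bar U\le u_0+2\varepsilon$. As $\bar U$ is bounded, it is eventually at most $u_0+2\varepsilon$ at all endpoints, and at most $u_0+3\varepsilon$ at all times. Let $\varepsilon\to0$. ∎

The third lemma supplies the counterexamples. Call $x^*\in\Delta^I$ a *trap* if for each $i$ there is a set $T_i$ of at least $k$ other consumers such that:

- all $l\in T_i$ have the same vector $x_l^*$, denoted $z_i^*$;
- $x_i^*=(1-\pi_i)\theta_i+\pi_iz_i^*$;
- $x_i^*$ has strictly larger cosine with $z_i^*$ than with $x_l^*$, for every $l\notin T_i\cup\{i\}$.

**Lemma 4.** *Assume (i) and (ii). If $x^*$ is a trap, then with positive probability $x_i^t\to x_i^*$ for all $i$.*

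*Proof.* Choose $\eta>0$ so that each $i$ has all her neighbors in $T_i$ whenever $\max_l\|x_l-x_l^*\|\le\eta$. Every product has positive purchase probability in every period. Hence, for each sufficiently large $T$, the event $\max_i\|x_i^T-x_i^*\|\le\pi_{\max}\eta$ has positive probability. For $t\ge T$,

$$n_i^t(x_i^t-x_i^*)=n_i^T(x_i^T-x_i^*)+\pi_i\sum_{T<s\le t:\,c^s=i}(z^s-z_i^*)+M_i^t-M_i^T.\tag{7}$$

Put $\delta=(1-\pi_{\max})\eta$ and apply the maximal inequality on dyadic ranges of $n_i^t$. Given any history up to $T$, the probability that $\|M_i^t-M_i^T\|>\delta n_i^t$ for some $t\ge T$ is at most

$$2J\sum_{\nu\ge0}\exp\big(-\delta^22^\nu n_i^T/(4J)\big).$$

For large $T$, these bounds sum over $i$ to less than $1/2$. With positive probability, then, the starting event occurs and none of these deviations does.

On that event, induction in (7) gives $\max_i\|x_i^t-x_i^*\|\le\eta$ for all $t\ge T$. Let $\Lambda=\max_i\limsup_t\|x_i^t-x_i^*\|$. Since $M_i^t/n_i^t\to0$ almost surely, (7) gives $\Lambda\le\pi_{\max}\Lambda$. Thus $\Lambda=0$. ∎

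**4.3 Proofs of the Propositions.**

*Proof of Proposition 2.* For $i\in G$ and $y_i\in\Delta$, let $u_i$ be the direction of $(1-\pi_i)\theta_i+\pi_iy_i$. Define

$$U_i=\frac{2r_i}{(1+r_i)L}\big(\|y_i\|-\langle y_i,\hat\theta_i\rangle\big),\qquad W_i=\max\{r_i^2\|u_i-\hat\theta_i\|^2,\;U_i/4\}.$$

Suppose that $y_i,z\in\Delta$ have norm at most $L$. Apply Lemma 2 with parameter $r_i\ge\gamma_m>\sqrt2$ and with $e=\hat\theta_i$, $qv=By_i/L$, $bw=Bz/L$. Then $u=u_i$ and $U=U_i$, so

$$\langle\nabla U_i(y_i),z-y_i\rangle\le\|\hat z-u_i\|^2-W_i,\qquad r_i^2\|u_i-\hat\theta_i\|^2\le U_i.\tag{$*$}$$

By Lemma 1(b) applied to the whole market, all $x_l^t$ and $y_l^t$ approach the convex hull of the tastes, on which the norm is at most $L$. By uniform continuity, $(*)$ holds up to $o(1)$ for $y_i=y_i^t$ and $z=x_l^t$. Also, (1) gives $\hat x_i^t=u_i(y_i^t)+o(1)$.

Now let $c^t=i\in G$. By (iii), $z^t=k^{-1}\sum_{l\in\mathcal N^t}x_l^{t-1}+o(1)$. The function $U_i$ is smooth on a neighborhood of $\Delta$, so Taylor's formula and $(*)$ give

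$$n_i^t\big[U_i(y_i^t)-U_i(y_i^{t-1})\big]\le\frac1k\sum_{l\in\mathcal N^t}\|\hat x_l^{t-1}-\hat x_i^{t-1}\|^2-W_i(y_i^{t-1})+o(1).$$

The mean squared distance to the $k$ nearest consumers is at most the mean squared distance to the $m-1\ge k$ other members of $G$. Hence (6) holds with

$$F_i=\frac1{m-1}\sum_{l\in G}\|u_l-u_i\|^2-W_i .$$

These functions involve no consumer outside $G$.

Define $a,Y\ge0$ by $a^2=m^{-1}\sum_{i\in G}\|u_i-\hat\theta_i\|^2$ and $Y^2=m^{-1}\sum_{i\in G}W_i$. Everywhere on $\Delta^G$,

$$\bar F=\operatorname{sp}(u)^2-Y^2,\qquad Y\ge ra,\qquad Y^2\ge\bar U/4 .$$

Expanding squares gives

$$\operatorname{sp}(u-\hat\theta)^2=\gamma_m^2\Big(a^2-\Big\|\frac1m\sum_{i\in G}(u_i-\hat\theta_i)\Big\|^2\Big).\tag{8}$$

Since the spread is a seminorm, $\operatorname{sp}(u)\le D+\gamma_ma\le D+\gamma_mY/r$.

Suppose that $r>\gamma_m$, and put $u_0=4D^2/(1-\gamma_m/r)^2$. If $\bar U>u_0$, then $Y>D/(1-\gamma_m/r)$, so $\operatorname{sp}(u)<Y$ and $\bar F<0$. Lemma 3 gives $\limsup\bar U\le u_0$. The second inequality in $(*)$ then gives $\limsup r^2a^2\le u_0$, which is the stated bound.

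Suppose instead that $D=0$ and $r\ge\gamma_m$, and let $e$ be the common direction of the tastes. If $a>0$, the mean vector in (8) is nonzero, because its inner product with $e$ is $-a^2/2$. Hence $\operatorname{sp}(u)=\operatorname{sp}(u-\hat\theta)<\gamma_ma\le Y$. If $a=0$ and $\bar U>0$, then $\operatorname{sp}(u)=0<Y$. Lemma 3 therefore applies with $u_0=0$. It follows that $a\to0$, and so $x_i^t\to\theta_i$ for $i\in G$. ∎

*Proof of Proposition 1(a).* The hypotheses give $r_i\ge\gamma_m\ge\gamma_{|G|}$ for every segment $G$ and every $i\in G$. By Proposition 2, $x_i^t\to\theta_i$ for all $i$. Distinct tastes have distinct directions, and each segment has more than $k$ members. Neighborhoods therefore eventually lie within segments.

For the rate, put

$$\psi(t)=\sqrt{\frac{\log\log(t+3)}{t+1}},\qquad C_t=\max_{s\le t}\max_l\frac{\|x_l^s-\theta_l\|}{\psi(s)} .$$

The $\nu$th arrival of $i$ occurs at time $(1+o(1))I\nu$, so

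$$\frac1{n_i^t}\sum_{s\le t:\,c^s=i}\psi(s-1)\le(2+o(1))\psi(t).$$

At all but finitely many arrivals $s$ of $i$, we have $\|z^s-\theta_i\|\le C_{s-1}\psi(s-1)$. Equation (1) now gives

$$C_t\le\max\big\{C_{t-1},\;(2\pi_{\max}+o(1))C_{t-1}+O(1)\big\}.$$

Since $\pi_{\max}\le\pi^*<1/2$, the sequence $C_t$ is bounded. ∎

*Proof of Proposition 1(b).* We place one segment at the center of a small regular simplex whose vertices are $m$ other segments.

*The market.* Take head products $0,1,\dots,m$ and $N\ge m+1$ tail products. Let $o$ be uniform on the head and $\omega$ uniform on the tail. Let $h=(\frac12,\frac1{2m},\dots,\frac1{2m})$ on the head, and put $g=h-o$. Then $g\perp o$ and $g_0>0$.

For $j=1,\dots,m$, let $v_j$ be the positive multiple of $\mathbf e_j-m^{-1}(\mathbf e_1+\dots+\mathbf e_m)$ with norm $\|g\|$. These vectors are orthogonal to $o$ and $g$. For $j\ne l$, they satisfy $\langle v_j,v_l\rangle<0$ and $\|v_j-v_l\|=\gamma_m\|g\|$. For small $\varepsilon>0$, define the tastes

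$$\phi_j=o+g\cos\varepsilon+v_j\sin\varepsilon,\qquad \theta=\frac1\kappa h+\Big(1-\frac1\kappa\Big)\omega .$$

They lie in $\Delta$. Moreover $\|\phi_j\|=\|h\|$, and $\|h\|/\kappa\le\|\theta\|\le\|h\|$ because $\omega\perp h$ and $\|\omega\|\le\|h\|$. Give each of the $m+1$ tastes to $m$ consumers. This market belongs to the required class.

*The trap.* Put each consumer of taste $\phi_j$ at $\phi_j$. Put the $j$th consumer of taste $\theta$ at $x_j^*=(1-\pi)\theta+\pi\phi_j$.

As $N\to\infty$, all cosines tend to those obtained by replacing $\omega$ with $0$, so we first make that replacement. With $B=\pi\kappa/(1-\pi+\pi\kappa)$,

$$\hat x_j^*=\frac{h+B\varepsilon v_j}{\|h\|}+O(\varepsilon^2),\qquad \hat\phi_j=\frac{h+\varepsilon v_j}{\|h\|}+O(\varepsilon^2).$$

Measure distances in units of $\varepsilon\|g\|/\|h\|$ and let $\varepsilon\to0$. The distance from $\hat x_j^*$ to $\hat\phi_j$ tends to $1-B>0$. For $l\ne j$, its distance to $\hat x_l^*$ tends to $B\gamma_m$, and its distance to $\hat\phi_l$ tends to a number greater than $1$.

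The inequality $1-B<B\gamma_m$ is equivalent to $\pi>\pi^*$. Thus, for small $\varepsilon$ and then large $N$, the consumers of taste $\phi_j$ are strictly the nearest to $x_j^*$. Each of those consumers has $m-1\ge k$ companions at distance zero and everyone else at positive distance. The configuration is a trap.

*The bias.* By Lemma 4, with positive probability $X^t$ converges and

$$X_0^t-\bar\theta_0\to\frac{\pi\zeta}{m+1},\qquad\text{where}\quad \zeta=\frac12-(1-\cos\varepsilon)g_0-\frac1{2\kappa}.$$

If $\kappa=1$, then $\zeta<0$. If $\kappa>1$, then $\zeta>0$ for small $\varepsilon$. For small $\varepsilon$ and large $N$, product $0$ is the best seller under $\bar\theta$.

Finally, lower the acceptance probability in the $m$ outer segments to $\pi^*$. The configuration remains a trap. By Proposition 2, the outer consumers now converge almost surely to their tastes. By Lemma 1(b), each central consumer's share of product $0$ approaches the interval with endpoints $\theta_0$ and $\theta_0+\zeta$. Hence $\liminf_t\zeta(X_0^t-\bar\theta_0)$ is almost surely nonnegative, and it is positive with positive probability. Fatou's lemma gives $\liminf_t\zeta\,(E[X_0^t]-\bar\theta_0)>0$. ∎

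## 5 Further Analysis

**5.1 Size of the Bias.** The market just constructed locates the threshold, but its aggregate distortion may be small. When the concentration ratio is unrestricted, the distortion can be large.

**Proposition 3.** *For all $m>k\ge1$, $\pi\in(0,1)$ and $\varepsilon>0$, there is a market satisfying (i)–(iii), with segments of size $m$ and all $\pi_i=\pi$, that has the following property. Without a recommender, its $m$ best sellers have total share $\beta<\varepsilon$. Under PI, their total share converges with positive probability to $\beta+\pi(1-\beta)$.*

This is the share those products would obtain if the firm never recommended anything else.

*Proof.* For $j=1,\dots,m$, create a segment with taste $\mathbf e_j$. Add $K$ niche segments, where the taste $\theta^{(a)}$ of the $a$th is uniform on its own set of $N$ further products. Choose $N\ge2$ with $\pi\sqrt N\ge1-\pi$. Products $1,\dots,m$ are the best sellers, with total share $\beta=1/(K+1)$. This is below $\varepsilon$ for large $K$.

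Leave the first $m$ segments at their tastes. Put member $j$ of niche segment $a$ at $(1-\pi)\theta^{(a)}+\pi\mathbf e_j$. Her cosine with $\mathbf e_j$ is

$$s=\frac{\pi}{\sqrt{\pi^2+(1-\pi)^2/N}}\in\big[1/\sqrt2,\,1\big).$$

Her cosine with any consumer whose taste is not $\mathbf e_j$ is $0$, $s^2$ or $1-s^2$, and each of these is less than $s$. The configuration is therefore a trap. Its total share for products $1,\dots,m$ is $\beta+\pi(1-\beta)$, and Lemma 4 applies. ∎

**5.2 Robustness.** Equal activity can be dropped at the cost of replacing $\gamma_m$ by $2$. The same argument gives the threshold for individual markets with two segments.

**Proposition 4.** *Assume only (i) and (ii).*

*(a) If a segment $G$ has more than $k$ members and $r_i>2$ for all $i\in G$, then $x_i^t\to\theta_i$ almost surely for all $i\in G$.*

*(b) Suppose that there are exactly two segments, each with at least $k+2$ members, that all $\pi_i=\pi$, and that the concentration ratio equals $\kappa$. Then PI is unbiased if $\pi<1/(1+\kappa)$, and it is not unbiased if $\pi>1/(1+\kappa)$.*

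*Proof.* Let $G$ be a segment with taste $\theta$ and more than $k$ members, and suppose that $r=\min_{i\in G}r_i>1$. Put $\Lambda=\max_{i\in G}\limsup_t\angle(x_i^t,\theta)$.

Members of $G$ lie within angle $2\Lambda+o(1)$ of one another. Their neighbors therefore lie within angle $3\Lambda+o(1)$ of $\theta$. The sets $\{x\in\Delta:\angle(x,\theta)\le\alpha\}$ are convex, so $\limsup_t\angle(y_i^t,\theta)\le3\Lambda$ for $i\in G$.

Choose $i\in G$ and a subsequence along which $\angle(x_i^t,\theta)\to\Lambda$ and $y_i^t\to y$. By Lemma 1, $\|y\|\le L$, and $x_i^t\to x=(1-\pi_i)\theta+\pi_iy$ along this subsequence. The angle $\beta=\angle(x,y)=\angle(y,\theta)-\Lambda$ is at most $2\Lambda$. All these angles are at most right angles. The law of sines and the concavity of the sine give

$$\sin\Lambda=\frac{\pi_i\|y\|}{(1-\pi_i)\|\theta\|}\sin\beta\le\frac{\sin\beta}r\le\sin\frac\beta r .$$

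Thus $\Lambda\le\beta/r\le2\Lambda/r$, which proves (a).

With two segments, all shares approach the line segment joining the two tastes. Its directions form an arc with endpoint $\hat\theta$, so members of $G$ lie within angle $\Lambda+o(1)$ of one another. The argument above then gives $\beta\le\Lambda$ and $\Lambda\le\Lambda/r$. If $\pi<1/(1+\kappa)$, both segments have $r>1$, so PI is unbiased.

Now let $\pi>1/(1+\kappa)$, and label the tastes so that $\|\phi\|=\kappa\|\theta\|$. Put one consumer of taste $\theta$ at $x^*=(1-\pi)\theta+\pi\phi$, and put everyone else at her own taste. Then

$$\langle x^*,\hat\phi-\hat\theta\rangle=\big(\pi\|\phi\|-(1-\pi)\|\theta\|\big)\big(1-\langle\hat\phi,\hat\theta\rangle\big)>0 .$$

Every other consumer has at least $k$ companions at distance zero. This is a trap, and Lemma 4 applies. ∎

**5.3 Practical Considerations.** These failures arise because recommended purchases are counted as evidence of similarity. A firm that logs its recommendations can avoid this. Define

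$$\tilde P_{ij}^t=1+\sum_{s\le t:\,c^s=i}\frac{\mathbf 1\{S^s=j,\;R^s\ne j\}}{1-z_j^s}.$$

The denominators are positive by (i). *Corrected PI* selects neighbors by the cosine similarity of the rows of $\tilde P$, and it selects items from $P$ as before. The weights are inverse propensities [Horvitz and Thompson, 1952, Schnabel et al., 2016]. The aim of separating induced from intrinsic behavior also appears in Sinha et al. [2016].

**Proposition 5.** *Assume only (i) and (ii). Suppose that every segment has more than $k$ members and that no taste is concentrated on a single product. Then corrected PI is unbiased for all acceptance probabilities $\pi_i\in(0,1)$.*

*Proof.* Lemma 1 applies to corrected PI. By (1), $x_{lj}^t\le(1-\pi_l)\theta_{lj}+\pi_l+o(1)$. Hence there is a constant $\delta>0$ such that, almost surely, $1-z_j^s\ge\delta$ for all $j$ and all large $s$.

Given the past and $z^s$, the event $\{S^s=j,\,R^s\ne j\}$ has probability $(1-z_j^s)(1-\pi_i)\theta_{ij}$. Each summand of $\tilde P_{ij}^t$ therefore has conditional mean $(1-\pi_i)\theta_{ij}$. Center the summands and multiply them by $\mathbf 1\{1-z_j^s\ge\delta\}$. The results are bounded martingale differences, and the indicator changes only finitely many terms. By the strong law for such differences,

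$$\tilde P_i^t/n_i^t\to(1-\pi_i)\theta_i\quad\text{almost surely.}$$

The direction of $\tilde P_i^t$ thus converges to $\hat\theta_i$. Neighborhoods eventually lie within segments, and Lemma 1(b) completes the proof. ∎

The firm does not need to know the $\pi_i$, because the factor $1-\pi_i$ cancels in the cosine.

## 6 Conclusion

Whether probabilistic item selection preserves preferences depends on how its neighborhoods are formed. In a fixed homogeneous segment, it does so for every acceptance probability below one. With recomputed cosine neighborhoods, equally active consumers, segments of size at least $m>k$ and concentration ratio at most $\kappa$, the guarantee holds exactly up to $1/(1+\kappa\sqrt{2m/(m-1)})$. Under the assumptions of Proposition 5, reweighting the purchases that differ from the recommendation restores the full range.

The threshold is a worst case over markets and catalog sizes, so a particular market may tolerate stronger recommendations. Our negative results show that distortion has positive probability, but they do not estimate that probability. We have not determined the exact worst-case threshold for unequal activity or for a fixed catalog size.

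## References

Giacomo Aletti and Andrea Ghiglietti. 2017. Interacting generalized Friedman's urn systems. *Stochastic Processes and their Applications* 127. arXiv:1601.01550.

Alessandro Bellina, Claudio Castellano, Paul Pineau, Giulio Iannelli, and Giordano De Marzo. 2023. Effect of collaborative-filtering-based recommendation algorithms on opinion polarization. *Physical Review E* 108.

Michel Benaïm, Josef Hofbauer, and Sylvain Sorin. 2005. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization* 44.

Kshipra Bhawalkar, Sreenivas Gollapudi, and Kamesh Munagala. 2013. Coevolutionary opinion formation games. In *Proceedings of STOC*.

Gérard Biau, Benoît Cadre, and Laurent Rouvière. 2010. Statistical analysis of k-nearest neighbor collaborative recommendation. *Annals of Statistics* 38. arXiv:1010.0499.

Guy Bresler, George H. Chen, and Devavrat Shah. 2014. A latent source model for online collaborative filtering. In *Advances in Neural Information Processing Systems*. arXiv:1411.6591.

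Marco Bressan, Stefano Leucci, Alessandro Panconesi, Prabhakar Raghavan, and Erisa Terolli. 2016. The limits of popularity-based recommendations, and the role of social ties. In *Proceedings of KDD*. arXiv:1607.04263.

Yogesh Dahiya, Gursharn Kaur, and Neeraja Sahasrabudhe. 2026. Interacting stochastic systems with agent-based sampling and connection-based reinforcement. arXiv:2610.13884.

Daniel Fleder and Kartik Hosanagar. 2009. Blockbuster culture's next rise or fall: The impact of recommender systems on sales diversity. *Management Science* 55, 5, 697–712.

Noah E. Friedkin and Eugene C. Johnsen. 1990. Social influence and opinions. *Journal of Mathematical Sociology* 15.

Bruce M. Hill, David Lane, and William Sudderth. 1980. A strong law for some generalized urn processes. *Annals of Probability* 8.

Daniel G. Horvitz and Donovan J. Thompson. 1952. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47.

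Heinrich Jung. 1901. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *Journal für die reine und angewandte Mathematik* 123.

Gursharn Kaur and Neeraja Sahasrabudhe. 2023. Interacting urns on a finite directed graph. *Journal of Applied Probability* 60. arXiv:1905.10738.

Alex P. Miller and Kartik Hosanagar. n.d. Improving recommendation diversity with probabilistic item selection. Manuscript, Wharton School, University of Pennsylvania.

Wilbert Samuel Rossi and Paolo Frasca. 2018. Asynchronous opinion dynamics on the k-nearest-neighbors graph. arXiv:1803.07401.

Tobias Schnabel, Adith Swaminathan, Ashudeep Singh, Navin Chandak, and Thorsten Joachims. 2016. Recommendations as treatments: Debiasing learning and evaluation. In *Proceedings of ICML*. arXiv:1602.05352.

Ayan Sinha, David F. Gleich, and Karthik Ramani. 2016. Deconvolving feedback loops in recommender systems. In *Advances in Neural Information Processing Systems*. arXiv:1703.01049.
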